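# Inequalities on Submodular Functions for Rainbow Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B_1,\dots,B_n$ be disjoint bases of a matroid of rank $n$, and call a set *rainbow* if it contains at most one element of each. We construct a random rainbow base whose expected value, under every non-negative submodular function, is at least $1-o(1)$ times the expected value of a random union of the bases, each base being taken independently with probability $1/n$. This is an asymptotic analog, for $n$ bases, of an inequality of Filmus for two bases.

We then partition all $n^2$ elements at random into $n+O(n^{4/5}\log n)$ rainbow independent sets, not necessarily bases, each of which satisfies the same asymptotic inequality. Each part is therefore worth, in expectation, at least $1-1/e-o(1)$ times the average value of the given bases. The constant $1-1/e$ is optimal.

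*Keywords:* inequalities, submodularity, matroids, Rota's basis conjecture

## 1. Introduction

A set-function $f\colon 2^{\mathcal U}\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal U$. Filmus [1, Lemma 6] bounds the value of such a function on a random hybrid of two disjoint sets $\mathcal S=\{S_1,\dots,S_n\}$ and $\mathcal O=\{O_1,\dots,O_n\}$. If $T$ contains $O_i$ for $k$ random indices, where $1\le k\le n-1$, and $S_i$ for the other indices, then

$$\mathbb E f(T)\ge \frac{k(n-k)\,[f(\mathcal S\cup\mathcal O)+f(\emptyset)]+k(k-1)f(\mathcal O)+(n-k)(n-k-1)f(\mathcal S)}{n(n-1)}. \tag{1}$$

Up to $O(1/n)$, the coefficients describe the experiment of taking all of $\mathcal O$ with probability $k/n$ and, independently, all of $\mathcal S$ with probability $1-k/n$.

The sets $\mathcal S,\mathcal O$ are two bases of a partition matroid. What happens if we mix $n$ bases, taking one element from each? Let $B_1,\dots,B_n$ be disjoint bases of an arbitrary matroid of rank $n$. We give the elements of $B_j$ the *colour* $j$, and call a set *rainbow* if its elements have distinct colours. The experiment above suggests the benchmark

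$$G(f)=\sum_{J\subseteq[n]}\Big(\frac1n\Big)^{|J|}\Big(1-\frac1n\Big)^{n-|J|}f\Big(\bigcup_{j\in J}B_j\Big).$$

We find a random rainbow base $T$ such that every non-negative submodular $f$ satisfies

$$\mathbb E f(T)\ge(1-o(1))\,G(f)\ge\Big(1-\frac1e-o(1)\Big)\frac1n\sum_{j=1}^n f(B_j). \tag{2}$$

Rota's basis conjecture [2] asserts that the $n^2$ elements can be partitioned into $n$ rainbow bases. Montgomery and Sauermann [3] partition them into $n+o(n)$ rainbow independent sets. Our main result, Theorem 6, gives a random partition of the latter kind in which *every part satisfies (2)*.

The proof has two stages. First, we consider a Markov chain which repeatedly inserts an element of a missing colour and evicts another element. Its stationary distribution satisfies (2), however the insertions are matched to the evictions. Second, we extract rainbow sets one at a time. The same inequality, applied to complements, shows that the remaining elements behave almost as well as a random subfamily of the original bases. This lets the extraction continue.

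*Organization.* The Markov chain is analyzed in §2. In §3 we apply it to matroids and prove that the constant in (2) is optimal.

*Notation.* We write $[n]=\{1,\dots,n\}$, $I+b=I\cup\{b\}$ and $I-e=I\setminus\{e\}$. The random set $\mathrm{Bin}(V,p)$ contains each element of $V$ independently with probability $p$. Given sets $A_1,\dots,A_n$ and $J\subseteq[n]$, we put $A_J=\bigcup_{j\in J}A_j$. A function is *supermodular* if its negation is submodular, and *monotone* if it is non-decreasing. All asymptotic estimates are uniform in the matroid and in $f$.

## 2. Method

We define the chain (§2.1) and prove an inequality for its stationary distribution (§2.2). We then extend the inequality to functions of arbitrary sign, and adapt the chain to a matroid (§2.3). Related techniques are discussed in §2.4.

### 2.1. Setup

The chain is specified by the following data:

- Disjoint colour classes $A_1,\dots,A_n$, each of size $a$, with union $R$.
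- An integer $1\le\ell<n$. We put $\eta=\ell/n$ and $\lambda=(n-\ell)/(a\ell)$, so that $\lambda a=(1-\eta)/\eta$. A *state* is a rainbow set $I\subseteq R$ of size $n-\ell$, and $\Phi(I)$ is its set of $\ell$ missing colours.
- An *exchange rule*: for each state $I$, rates $q_I(e,b)\ge0$, indexed by $e\in I$ and $b\in A_{\Phi(I)}$, such that
$$\sum_b q_I(e,b)=1\ \text{ for all } e,\qquad \sum_e q_I(e,b)=\lambda\ \text{ for all } b.$$

The chain moves from $I$ to $I-e+b$ with probability $q_I(e,b)/(n-\ell)$. Let $I$ be drawn from any stationary distribution, and put $\Phi=\Phi(I)$. Then every function $w$ on states satisfies

$$\mathbb E\sum_{e,b}q_I(e,b)\,[w(I-e+b)-w(I)]=0. \tag{3}$$

We call the inner sum the *drift* of $w$ at $I$.

We use four standard facts about a submodular function $h$.

**(F1)** If $e\in I$ and $b\notin I$, then $h(I-e+b)-h(I)\ge[h(I+b)-h(I)]+[h(I-e)-h(I)]$.

**(F2)** If $h\ge0$ and all weights $r_x$ lie in $[0,\rho]$, then
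$$\sum_{b\notin I}r_b[h(I+b)-h(I)]\ge-\rho h(I),\qquad \sum_{e\in I}r_e[h(I-e)-h(I)]\ge-\rho h(I).$$
By linearity it suffices to consider $r=\rho\mathbf 1_S$. The sums are then at least $\rho[h(I\cup S)-h(I)]$ and $\rho[h(I\setminus S)-h(I)]$, respectively.

**(F3)** If $h\ge0$, the set $I$ is fixed, and a random set $S$ contains each element with probability at most $\rho$, then $\mathbb E h(I\cup S)\ge(1-\rho)h(I)$ [4, Lemma 2.2].

**(F4)** The function $p\mapsto\mathbb E h(\mathrm{Bin}(V,p))$ is concave on $[0,1]$ [5].

### 2.2. Method

**Proposition 1.** *For any exchange rule, a stationary state $I$ has the following properties.*

*(a) $\Pr[j\in\Phi]=\eta$ for each colour $j$, and $\Pr[b\in I]=(1-\eta)/a$ for each $b\in R$.*

*(b) If $f$ is a non-negative submodular function on $R$, then*
$$\mathbb E f(I)\ge(1-\gamma)\,\mathbb E f(A_{\mathrm{Bin}([n],1/a)}),\qquad \gamma=\Big(\frac na+2\Big)(\lambda+\eta)+\frac1a.$$
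*If $f$ is also monotone, then $\lambda$ can be replaced by $0$ in the definition of $\gamma$.*

*(c) If $\psi$ is a supermodular function on $[n]$, then $\mathbb E\psi(\Phi)\le\mathbb E\psi(\mathrm{Bin}([n],\eta))$.*

The difficulty in (b) is that $I$ determines its missing colours, so they might be exactly the colours that add little value to $I$. The next lemma rules this out.

**Lemma 2.** *Let $u$ be a non-negative submodular function on $R$ which does not depend on the elements of $A_j$. Put $\theta=\lambda$, or $\theta=0$ if $u$ is monotone. Then*
$$\mathbb E[\mathbf 1_{j\in\Phi}\,u(I)]\ge\frac{1-\theta}{\lambda a+2}\,\mathbb E u(I).$$

*Proof.* We bound the drift of $w(I)=\mathbf 1_{j\in\Phi(I)}u(I)$.

Suppose that $j\notin\Phi(I)$, and let $e$ be the element of $I$ of colour $j$. Only moves evicting $e$ change $w$. Their rates sum to $1$, and each is at most $\lambda$. By (F2), or by monotonicity, the drift is
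$$\sum_b q_I(e,b)\,u(I+b)\ge(1-\theta)u(I).$$

Suppose that $j\in\Phi(I)$. Moves inserting an element of $A_j$ contribute $-\lambda a\,u(I)$. We split each of the other moves using (F1). By (F2), or by monotonicity, their insertions contribute at least $-\theta u(I)$. By (F2), their evictions contribute at least $-u(I)$.

Writing $X=\mathbb E w(I)$, we obtain from (3) that
$$0\ge(1-\theta)(\mathbb E u(I)-X)-(\lambda a+\theta+1)X,$$
which rearranges to the claim. $\square$

*Proof of Proposition 1.* (a) Taking $w=\mathbf 1_{j\in\Phi}$ in (3) gives $\Pr[j\notin\Phi]=\lambda a\Pr[j\in\Phi]$, so $\Pr[j\in\Phi]=\eta$. Taking $w=\mathbf 1_{b\in I}$ gives $\Pr[b\in I]=\lambda\eta=(1-\eta)/a$.

(b) Put $\theta=\lambda$, or $\theta=0$ if $f$ is monotone. We may assume that $\gamma<1$, and hence that $\theta<1$. For $J\subseteq[n]$ and $t\in[0,1]$, define
$$u_{J,t}(S)=\mathbb E f(\mathrm{Bin}(S,t)\cup A_J),\qquad H_J(t)=\mathbb E\,u_{J,t}(I).$$
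The function $u_{J,t}$ is non-negative and submodular, and it is monotone if $f$ is. It does not depend on the elements of $A_J$.

Fix a state $I$. For $j\in\Phi(I)$, submodularity of $f$ gives
$$\sum_{b\in A_j}[u_{J,t}(I+b)-u_{J,t}(I)]\ge t\,[u_{J+j,t}(I)-u_{J,t}(I)].$$
Since the expectation defining $u_{J,t}(I)$ is multilinear in the inclusion probabilities,
$$\sum_{e\in I}[u_{J,t}(I)-u_{J,t}(I-e)]=t\,\frac{\partial}{\partial t}u_{J,t}(I).$$
Apply (3) and (F1) to $u_{J,t}$, and divide by $t>0$. Together with Lemma 2, this yields
$$H_J'(t)\ge\lambda\sum_{j=1}^n\mathbb E[\mathbf 1_{j\in\Phi}\,u_{J+j,t}(I)]-\lambda\ell H_J(t)\ge\kappa\sum_{j=1}^n[H_{J+j}(t)-H_J(t)]-dH_J(t), \tag{4}$$
where
$$\kappa=\frac{\lambda(1-\theta)}{\lambda a+2}=\frac{(1-\theta)(1-\eta)}{(1+\eta)a},\qquad d=\lambda\ell-\kappa n=\frac{n(1-\eta)(\theta+\eta)}{a(1+\eta)}.$$

Let $J(\tau)$ be a process which starts at $J(0)=\emptyset$ and acquires each colour independently at rate $\kappa$. Define $Z(t)=\mathbb E H_{J(1-t)}(t)$. Differentiating the distribution of $J(1-t)$ cancels the last sum in (4), so $Z'(t)\ge-dZ(t)$. Therefore
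$$\mathbb E f(I)=Z(1)\ge e^{-d}Z(0)=e^{-d}\,\mathbb E f(A_{\mathrm{Bin}([n],1-e^{-\kappa})}).$$
Since $1-e^{-\kappa}\le1/a$ and $f\ge0$, (F4) shows that the last expectation is at least $a(1-e^{-\kappa})\,\mathbb E f(A_{\mathrm{Bin}([n],1/a)})$. The claim follows from
$$e^{-d}\ge1-\frac na(\theta+\eta),\qquad a(1-e^{-\kappa})\ge a\kappa-\frac1{2a}\ge1-\theta-2\eta-\frac1{2a}.$$

(c) Let $\Psi$ be the multilinear extension of $\psi$, and define $\psi_t(S)=\Psi(t\mathbf 1_S+(1-t)\eta\mathbf 1)$. This is an average of functions of the form $\psi((S\cap Y)\cup Y')$, so it is supermodular.

A colour outside $\Phi$ enters it at total rate $1$, and a colour in $\Phi$ leaves it at total rate $\lambda a$. Applying (3) to $\psi_t(\Phi)$, and (F1) to $-\psi_t$, we get
$$0\le t\,\mathbb E\Big[\sum_{i\notin\Phi}\partial_i\Psi-\frac{1-\eta}{\eta}\sum_{j\in\Phi}\partial_j\Psi\Big]=-\frac t\eta\,\frac{d}{dt}\mathbb E\psi_t(\Phi).$$
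Here the partial derivatives are evaluated at $t\mathbf 1_\Phi+(1-t)\eta\mathbf 1$. Hence $\mathbb E\psi_1(\Phi)\le\mathbb E\psi_0(\Phi)$, which is the claim. $\square$

### 2.3. Two extensions

The *completion* $\bar I$ of a stationary state $I$ is obtained by adding an independent, uniformly random element of each missing class. It satisfies an inequality which needs no assumption on the sign of $f$.

**Lemma 3.** *Suppose that $\gamma+1/a\le\delta\le1$, with $\gamma$ as displayed in Proposition 1(b). Let $K$ be the random set*
$$K=\begin{cases}\mathrm{Bin}([n],1/a)&\text{with probability }1-\delta,\\ \emptyset&\text{with probability }\delta(1-1/a),\\ [n]&\text{with probability }\delta/a.\end{cases}$$
*Then $\mathbb E f(\bar I)\ge\mathbb E f(A_K)$ for every submodular function $f$ on $R$.*

*Proof.* Both $\bar I$ and $A_K$ contain each element with probability exactly $1/a$, so equality holds for modular functions.

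Order $R$ as $b_1,b_2,\dots$, and put
$$m(S)=f(\emptyset)+\sum_{b_i\in S}[f(\{b_1,\dots,b_i\})-f(\{b_1,\dots,b_{i-1}\})].$$
This modular function satisfies $m\le f$, with equality at $\emptyset$ and at $R$. After subtracting it, we may assume that $f\ge0$ and $f(\emptyset)=f(R)=0$. Now (F3) and Proposition 1(b) give
$$\mathbb E f(\bar I)\ge(1-1/a)\,\mathbb E f(I)\ge(1-\delta)\,\mathbb E f(A_{\mathrm{Bin}([n],1/a)})=\mathbb E f(A_K).\qquad\square$$

So far the exchange rule has been arbitrary. We now choose it so as to respect a matroid on $R$. Let $\nu_c(S)$ be the least number of elements that must be deleted from $S$ to leave a union of $c$ independent sets. Such unions are the independent sets of a matroid [6, Chapter 42], so $\nu_c$ is supermodular.

**Lemma 4.** *Let $c=\lfloor1/\lambda\rfloor$. For every matroid on $R$ there is an exchange rule under which every stationary state satisfies*
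$$\Pr[I\text{ is dependent}]\le\lambda\,\mathbb E\,\nu_c(A_\Phi).$$

*Proof.* Fix a state $I$ and a maximal independent subset $I_0\subseteq I$. Choose disjoint independent sets $C_1,\dots,C_c\subseteq A_{\Phi(I)}$ which cover all but $\nu_c(A_{\Phi(I)})$ of its elements.

The fundamental circuits, with respect to $I_0$, of any $k$ elements of $C_s\cap\operatorname{span}(I_0)$ together contain at least $k$ elements of $I_0$. By Hall's theorem, there is an injection $e_s\colon C_s\cap\operatorname{span}(I_0)\to I_0$ such that each set $I_0-e_s(b)+b$ is independent.

Put $q_I(e_s(b),b)=\lambda$ for all these pairs. The row sums are at most $c\lambda\le1$, and the column sums are $0$ or $\lambda$. The prescribed row sums and column sums have the same total, so we can add non-negative entries to obtain an exchange rule.

Every move of positive rate satisfies
$$\nu_1(I-e+b)-\nu_1(I)\le\mathbf 1_{b\text{ is uncovered}}-\mathbf 1_{e\notin I_0}.$$
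Indeed, if $b$ is uncovered, then the new state contains the independent set $I_0-e$. If $b$ is covered, then it contains $I_0-e+b$. The latter set is independent, either because $b\notin\operatorname{span}(I_0)$ or because $e=e_s(b)$.

The drift of $\nu_1$ is therefore at most $\lambda\nu_c(A_{\Phi(I)})-\nu_1(I)$. By (3), $\mathbb E\nu_1(I)\le\lambda\,\mathbb E\nu_c(A_\Phi)$. $\square$

### 2.4. Relation to swap rounding and local search

If the rainbow requirement is dropped, then (2) is known. The swap rounding of Chekuri, Vondrák and Zenklusen [7] produces a base of expected value at least $\mathbb E f(\mathrm{Bin}(B_{[n]},1/n))$. This is at least $G(f)$, by the sampling lemma of Feige, Mirrokni and Vondrák [8] applied to one base at a time. Colours impose a second matroid constraint, and the usual way of enforcing it, contention resolution [9], loses a constant factor.

The idea of analyzing exchanges through a randomly thinned solution comes from the non-oblivious local search of Filmus and Ward [10]. It also underlies recent algorithms based on Poisson processes [11, 12]. The first inequality in (4) is a version of their calculation. The matching in Lemma 4 is a form of Brualdi's exchange theorem [13]. The new ingredients are Lemma 2, which handles the missing colours, and the use of Lemma 3 to control the elements that remain after many extractions.

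## 3. Applications

Throughout this section, $M$ is a matroid of rank $n$ whose ground set $\mathcal U$ is the disjoint union of bases $B_1,\dots,B_n$.

*Comments.* (1) Our distributions depend on $M$ and on the bases, but not on $f$. We prove that they exist, and make no claim about the time needed to sample them.

(2) For monotone functions, overlapping bases can be handled by passing to parallel copies, and evaluating $f$ on the underlying set. For non-monotone functions this operation need not preserve submodularity, and we require disjointness.

### 3.1. A single rainbow base

**Theorem 5.** *(a) There is a random rainbow base $T$ such that $\mathbb E f(T)\ge(1-8/\sqrt n)\,G(f)$ for every non-negative submodular $f$.*

*(b) There is a random rainbow base $T$ such that $\mathbb E f(T)\ge(1-4/n)\,G(f)$ for every non-negative monotone submodular $f$.*

*Proof.* Every rainbow independent set extends greedily to a rainbow base. We may therefore assume that the stated factors are positive.

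Take $A_j=B_j$ and $a=n$, with the exchange rule of Lemma 4. Since $\lambda\le1/\ell$, we have $c\ge\ell$ and $\nu_c(B_\Phi)=0$. Thus a stationary state $I$ is almost surely independent.

For (b), take $\ell=1$ and extend $I$ to a rainbow base. The monotone case of Proposition 1(b) applies with $\gamma=4/n$.

For (a), take $\ell=\lceil\sqrt n\rceil$. For each $j\in\Phi$, choose a base $C_j\subseteq B_j$ of the contraction $M/I$, which has rank $\ell$. The vector $\frac1\ell\sum_{j\in\Phi}\mathbf 1_{C_j}$ lies in the base polytopes of both $M/I$ and the partition matroid with parts $C_j$. By Edmonds' intersection theorem [6, Chapter 41], it is a convex combination of common bases.

Hence we can extend $I$ to a rainbow base $T$ while adding each element with probability at most $1/\ell$. By (F3) and Proposition 1(b), the relative loss is at most
$$3\Big(\frac1\ell+\frac\ell n\Big)+\frac1n+\frac1\ell\le\frac7{\sqrt n}+\frac4n\le\frac8{\sqrt n}.\qquad\square$$

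### 3.2. Partitions into rainbow independent sets

**Theorem 6.** *For some $m=n+O(n^{4/5}\log n)$ with $m\ge n$, there is a random partition of $\mathcal U$ into rainbow independent sets $T_1,\dots,T_m$, some possibly empty, such that*
$$\mathbb E f(T_i)\ge\big(1-O(n^{-1/5}\log n)\big)\,G(f)$$
*for every $i\in[m]$ and every non-negative submodular $f$.*

*Proof.* We may assume that $n$ is large. Put
$$\beta=n^{-1/5}\log n,\qquad \ell=\lceil n^{3/5}\rceil,\qquad N=n+\lceil\beta n\rceil.$$
We call a quantity *negligible* if it is at most $\exp(-\Omega(\log^3n))$.

Enlarge each $B_j$ to an independent set $\tilde B_j$ of size $N$, by adding new coloops of colour $j$ to $M$. Extend $f$ by ignoring the new elements.

We perform $n$ rounds, starting with $R_1=\tilde B_{[n]}$. In round $s$, we apply §2 to the classes $R_s\cap\tilde B_j$, with the exchange rule of Lemma 4. We draw a stationary state $I_s$ and its completion $\bar I_s$, and put $R_{s+1}=R_s\setminus\bar I_s$. Thus $R_s$ has exactly $a_s=N-s+1$ elements of each colour.

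In every round $a_s>\beta n$, and so $\lambda\le1/(\beta\ell)\le\eta$. Hence Lemma 3 applies in all rounds with a common value
$$\delta=O(\eta/\beta)=O(\beta/\log^2n).$$

*Step 1: The remaining elements.* Let $K_1,\dots,K_n$ be independent sets, with $K_s$ distributed as in Lemma 3 for $a=a_s$. Put $J_s=[n]\setminus(K_1\cup\dots\cup K_{s-1})$. We claim that for $1\le s\le n+1$ and every submodular $h$,
$$\mathbb E h(R_s)\ge\mathbb E h(\tilde B_{J_s}). \tag{5}$$
This is trivial for $s=1$. For fixed $R_s$, the function $S\mapsto h(R_s\setminus S)$ is submodular, so Lemma 3 gives
$$\mathbb E[h(R_{s+1})\mid R_s]\ge\mathbb E_{K_s}h(R_s\setminus\tilde B_{K_s}).$$
The right-hand side is a submodular function of $R_s$. Applying the induction hypothesis to it proves (5).

Call round $r$ *exceptional* if $K_r$ was drawn from one of the last two cases of Lemma 3. Conditioned on the case used in each round, $J_s$ is distributed as $\mathrm{Bin}([n],\pi_s)$ for some $\pi_s$. We need two estimates:
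$$\pi_s\ge a_s/N\quad\text{with probability }1-O(\beta), \tag{6}$$
$$\pi_s\le(1-\beta/2)\,a_s/n\quad\text{except with negligible probability.} \tag{7}$$

Since $\prod_{r<s}(1-1/a_r)=a_s/N$, the bound in (6) can fail only if the third case of Lemma 3 occurs. This has probability at most $\delta\sum_r1/a_r=O(\delta\log n)=O(\beta)$.

For (7), we have $\pi_s\le e^Xa_s/N$, where $X$ is the sum of $1/(a_r-1)$ over the exceptional rounds. This is a sum of independent terms bounded by $1/(\beta n)$, and $\mathbb E X=O(\delta\log n)=o(\beta)$. By Chernoff's bound, $\Pr[X>\beta/4]\le2^{-\beta^2n/4}$. Finally, $e^{\beta/4}/(1+\beta)\le1-\beta/2$.

*Step 2: The value of $I_s$.* Let $g(p)=\mathbb E f(B_{\mathrm{Bin}([n],p)})$, so that $G(f)=g(1/n)$. Let $J'\sim\mathrm{Bin}([n],1/a_s)$ be independent of everything else. Proposition 1(b), followed by (5), gives
$$\mathbb E f(I_s)\ge(1-\delta)\,\mathbb E f(R_s\cap\tilde B_{J'})\ge(1-\delta)\,\mathbb E f(\tilde B_{J_s\cap J'})=(1-\delta)\,\mathbb E\,g(\pi_s/a_s).$$
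The function $g$ is concave and non-negative. Therefore $g(p)\ge np\,G(f)$ for $p\le1/n$, and $g(p)\ge(1-p)G(f)$ for $p\ge1/n$. When the bound in (6) holds, $1/N\le\pi_s/a_s\le1/(\beta n)$. It follows that
$$\mathbb E f(I_s)\ge(1-O(\beta))\,G(f). \tag{8}$$

*Step 3: Independence of $I_s$.* Let $\lambda$ and $c=\lfloor1/\lambda\rfloor$ be the parameters of round $s$, and let $\Phi'\sim\mathrm{Bin}([n],\eta)$ be independent of everything else. We apply Lemma 4 (with $\lambda\le1$), then Proposition 1(c) conditionally on $R_s$, and then (5):
$$\Pr[I_s\text{ is dependent}]\le\mathbb E\nu_c(R_s\cap\tilde B_{\Phi(I_s)})\le\mathbb E\nu_c(R_s\cap\tilde B_{\Phi'})\le\mathbb E\nu_c(\tilde B_{J_s\cap\Phi'}).$$
Each $\tilde B_j$ is independent, so the last expectation is at most $nN\Pr[|J_s\cap\Phi'|\ge c+1]$.

We have $c+1>1/\lambda>a_s\ell/n$. When the bound in (7) holds, $|J_s\cap\Phi'|$ is binomial with mean at most $(1-\beta/2)a_s\ell/n$. Moreover, $\beta^2a_s\ell/n\ge\beta^3\ell\ge\log^3n$. Chernoff's bound now shows that $I_s$ is dependent with negligible probability.

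*Step 4: The leftover elements.* The elements of $\mathcal U$ which belong to no $I_s$ lie either in $R_{n+1}$ or in $W=\mathcal U\cap\bigcup_s(\bar I_s\setminus I_s)$. Put $k=\lceil\beta n\rceil$.

The set $R_{n+1}$ has $k$ elements of each colour. By (5),
$$\mathbb E\nu_{2k}(R_{n+1})\le nN\Pr[|J_{n+1}|>2k],$$
which is negligible by (7) and Chernoff's bound. So, except with negligible probability, $R_{n+1}$ is a union of $2k$ independent sets.

By Proposition 1(a), the number of rounds in which a given colour is missing is binomial with mean $\ell=o(k)$. So, except with negligible probability, $W$ has at most $k$ elements of each colour.

Let $F$ be a flat of $M$ of rank $\rho\ge1$. It contains at most $\rho$ elements of each colour. Hence each of the $n\ell$ elements drawn during the completions lies in $F$ with probability at most $\rho/(\beta n)$, conditioned on all earlier choices. Thus $|W\cap F|$ is dominated by a binomial variable of mean at most $\ell\rho/\beta=o(k\rho)$, and
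$$\Pr[|W\cap F|>k\rho]\le2^{-k\rho}.$$
There are at most $n^{2\rho}$ flats of rank $\rho$, and $M$ has no loops. So, except with negligible probability, $|S|\le k\operatorname{rank}(S)$ for all $S\subseteq W$. By Edmonds' covering theorem [6, Chapter 42], this condition implies that $W$ is a union of $k$ independent sets.

Aharoni and Berger [14] prove that a set which is a union of $r$ independent sets in each of two matroids is a union of $2r$ common independent sets. Therefore, except with negligible probability, the leftover elements can be partitioned into $6k$ rainbow independent sets.

*Step 5: The partition.* With probability at least $1-n^{-3}$, none of the negligible events in Steps 3 and 4 occurs. Condition on this. The sets $I_s\cap\mathcal U$ and the sets of Step 4 then partition $\mathcal U$ into rainbow independent sets. Writing $\mu=\max f$, we see from (8) that their expected total value is at least
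$$(1-O(\beta))\,nG(f)-\mu/n^2.$$

To remove the additive term, move a uniformly random element of $\mathcal U$ into a part of its own, and add one empty part. By (F2), each old part keeps at least a $1-n^{-2}$ fraction of its value in expectation. The two new parts contribute
$$f(\emptyset)+n^{-2}\sum_{b\in\mathcal U}f(\{b\})\ge\mu/n^2,$$
because $f(S)\le\sum_{b\in S}f(\{b\})$ for non-empty $S$.

We now have $m=n+6k+2$ parts, of expected total value at least $(1-O(\beta))\,nG(f)$. Numbering them in uniformly random order completes the proof. $\square$

The benchmark $G(f)$ can be replaced by the average value of a base. Since the partition does not depend on $f$, each part can also be valued by its own function.

**Corollary 7.** *Every non-negative submodular $f$ satisfies*
$$G(f)\ge\Big(1-\frac1e-\frac1n\Big)\frac1n\sum_{j=1}^nf(B_j).$$
*Consequently, for any non-negative submodular $f_1,\dots,f_n$, there is a partition of $\mathcal U$ into $n+o(n)$ rainbow independent sets $T_1,T_2,\dots$ such that*
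$$\sum_{i=1}^nf_i(T_i)\ge\Big(1-\frac1e-o(1)\Big)\frac1n\sum_{i=1}^n\sum_{j=1}^nf_i(B_j).$$

*Proof.* Let $\phi(s)$ be the average of $f(B_J)$ over all sets $J$ of size $s$. The sequence $\phi(0),\dots,\phi(n)$ is non-negative and concave [1, §2.2], so $\phi(s)\ge(1-s/n)\phi(1)$ for $s\ge1$. With $J\sim\mathrm{Bin}([n],1/n)$,
$$G(f)=\mathbb E\phi(|J|)\ge\big(\Pr[J\ne\emptyset]-1/n\big)\phi(1)\ge(1-1/e-1/n)\phi(1).$$
The second statement follows from Theorem 6 by linearity of expectation. $\square$

Our bounds are asymptotically tight, already for a single rainbow set in a partition matroid. Let $\mathrm{Fix}$ denote the set of fixed points of a uniformly random permutation of $[n]$.

**Theorem 8.** *For every submodular $g\colon2^{[n]}\to[0,1]$, there is an instance on a partition matroid in which $f(B_J)=g(J)$ for all $J$, and every rainbow base has value*
$$\mathbb E\,g(\mathrm{Fix})=G(f)+o(1).$$
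*Even for monotone functions, the constant $1-1/e$ in Corollary 7 cannot be increased, and the term $4/n$ in Theorem 5(b) cannot be replaced by $o(1/n)$.*

*Proof.* Let $\mathcal U=[n]\times[n]$. Declare a set independent if it has at most one cell in each row, and let $B_j$ be column $j$. Define
$$f(A)=\mathbb E_\sigma\,g(\{j:(\sigma(j),j)\in A\}),$$
where $\sigma$ is a uniformly random permutation. Then $f$ is non-negative and submodular, and $f(B_J)=g(J)$.

A rainbow base is a permutation, and the set of columns in which it agrees with $\sigma$ is distributed as $\mathrm{Fix}$. The distributions of $\mathrm{Fix}$ and $\mathrm{Bin}([n],1/n)$ are both invariant under permutations of $[n]$, and both sizes converge to a Poisson distribution of mean $1$. So their total variation distance tends to $0$, which proves the first statement.

Now let $g(J)=\mathbf 1_{J\ne\emptyset}$. Then $f$ is monotone, and $f(B_j)=1$ for all $j$. Every rainbow independent set has value at most $\Pr[\mathrm{Fix}\neq\emptyset]=1-1/e+O(1/n!)$, whereas
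$$G(f)=1-\Big(1-\frac1n\Big)^n=1-\frac1e+\frac1{2en}+O(n^{-2}).\qquad\square$$

Theorem 8 suggests the exact inequality $\mathbb E f(T)\ge\mathbb E f(B_{\mathrm{Fix}})$. For $n=2$ and a partition matroid, this is (1) with $k=1$. For $n=3$ it is false. Regard the cell $(i,j)$ as the edge $ij$ of a triangle, or as a loop if $i=j$, and let $f$ be the graphic rank function averaged over permutations of the rows. Every rainbow base has value $7/6$, while $\mathbb E f(B_{\mathrm{Fix}})=4/3$.

We leave two questions open. Can $n-o(n)$ of the parts in Theorem 6 be taken to be bases? Can $G(f)$ be replaced in (2) by the larger quantity $\mathbb E f(\mathrm{Bin}(\mathcal U,1/n))$?

## Appendix A. Asymptotic forms of Rota's conjecture

We summarize the results closest to Theorem 6. They concern the number and sizes of rainbow sets, and involve no objective function.

*Covering.* Aharoni and Berger [14] cover the $n^2$ elements by $2n$ rainbow bases. Montgomery and Sauermann [3] reduce this to $n+o(n)$, and Arndt et al. [17] give an algorithmic version. Since each of our parts extends to a rainbow base, Theorem 6 implies the asymptotic covering theorem. What it adds is a guarantee for every non-negative submodular function.

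*Packing.* Bucić et al. [15] find $(1/2-o(1))n$ disjoint rainbow bases. Pokrovskiy [16] finds $n-o(n)$ disjoint rainbow independent sets of size $n-o(n)$, a statement which also follows from Theorem 6 by counting. Montgomery and Sauermann [3] find $n-o(n)$ disjoint rainbow bases. Our results do not imply this last theorem.
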